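# A Phase Transition in Communication-Sparsified Consensus over Time-Varying Balanced Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparsified mixing rule of Chen, Hashemi and Vikalo, in which each of $n$ nodes transmits a random fraction $q$ of its coordinates and the equal-neighbor weights are renormalized over the entries that arrive. We ask for which $q$ this rule reaches consensus in polynomial time on every time-varying balanced directed network. There is a sharp threshold at $q=6/n$. For $q\le(6-\delta)/n$, the worst-case time is polynomial in $n$, $1/q$ and the connectivity window. For $q\ge(6+\delta)/n$, it is at least $\exp(\Omega(n\ln(1+q\sqrt n)))$, and hence at least $\exp(\Omega(\sqrt n))$. The same threshold governs exact averaging. On undirected networks, the time is polynomial at $q=c/n$ for every constant $c$.

## 1 Introduction

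In decentralized optimization, $n$ nodes minimize
$$f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),$$
where only node $i$ knows $f_i$, by exchanging messages over a sequence of directed graphs. Convergence rates depend on how quickly the weights placed on these messages mix information.

To save bandwidth, Chen, Hashemi and Vikalo [1, 2] let each node transmit a random fraction $q$ of its coordinates, and they renormalize the weights coordinate by coordinate. Their rates involve a contraction factor whose dependence on $q$ and $n$ is not quantified. They expect it to worsen as $q$ decreases [1, Remark 3].

Renormalization has a second effect. At $q=1$, a node's weights depend on its current degree, and fluctuating degrees can make consensus exponentially slow [3, 4]. When $q$ is very small, a node rarely hears two neighbors at once, so its degree nearly drops out of the weights. We therefore ask: *for which $q$ does the rule mix in polynomial time, however the network changes?*

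On unrestricted directed graphs no $q$ does (Section 5). We consider balanced graphs, in which every node has equal in-degree and out-degree, and we let the degrees vary arbitrarily over nodes and time. We show that the threshold is $q=6/n$. In particular, lowering $q$ from $7/n$ to $5/n$ reduces the worst-case time from $\exp(\Omega(\sqrt n))$ to a polynomial.

### 1.1 Related work

For $q=1$, Olshevsky and Tsitsiklis [3] proved a polynomial bound on undirected networks whose degrees do not change. Exponential lower bounds under changing degrees are due to Avin, Koucký and Lotker [4] and to Cao, Spielman and Morse (see [3]). Chazelle's $s$-energy bound [5] gives $n^{O(n)}$ connectivity windows on balanced networks. Convergence under cut-balance conditions was proved in [6], and for random matrices in [7], without polynomial time bounds.

Polynomial bounds are known for doubly stochastic weights [8] and for chains with a common stationary distribution [9]. Extensions assume that the evolving distribution stays close to a fixed one [10], or pay for the variation of the stationary vector [11]. For the mean matrices at $q=c/n$, that vector can change by a constant factor at every step, so these results give no polynomial bound. On a fixed balanced graph, laziness can change the exponent of the polynomial mixing time [12].

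Our lower bound borrows the device of rotating node labels from [3, 4]. Our upper bound uses partial sums of sorted entries, a tool familiar from [6, 13], and a standard coalescence argument. To our knowledge, the threshold and the hierarchy of potentials used to prove it are new. Table 1 compares the results.

**Table 1.** Worst-case consensus time of equal-neighbor weights with connectivity window $\mathcal B$.

| Source | Time-varying network | $q$ | Time |
|---|---|---|---|
| [3] | undirected, fixed degrees | $1$ | $O(\mathcal Bn^3\ln n)$ |
| [3, 4] | undirected | $1$ | $2^{\Omega(n)}$ |
| [5] | balanced | $1$ | $\mathcal Bn^{O(n)}$ |
| **This work** | balanced | $\ge(6+\delta)/n$ | $\exp(\Omega(n\ln(1+q\sqrt n)))$ |
| **This work** | balanced | $\le(6-\delta)/n$ | $(n\mathcal B/q)^{O(1)}$ |
| **This work** | undirected | $O(1/n)$ | $(n\mathcal B/q)^{O(1)}$ |

### 1.2 Notation

We write $x_+=\max(x,0)$. For a nonnegative vector $\pi$, let $\pi(J)=\sum_{j\in J}\pi_j$, and let $\Sigma_k(\pi)$ be the sum of its $k$ smallest entries. For a row-stochastic matrix $\Pi$, let $\operatorname{erg}(\Pi)$ be the largest total variation distance between two rows. This coefficient is convex and submultiplicative. It is the worst-case factor by which $\Pi$ contracts $\max_i x_i-\min_i x_i$. The constant $C$ may change between occurrences.

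## 2 Preliminaries

### 2.1 Problem formulation

The network is a sequence of simple directed graphs $\mathcal G(t)$ on $n$ nodes, fixed in advance. Let $\mathcal N_i^t$ be the set of nodes $j\ne i$ that can send to $i$ at time $t$, and let $d_i^t=|\mathcal N_i^t|$. We omit $t$ when discussing a single step.

We call $(i,j)$ an *arc* if $j\in\mathcal N_i$. Arcs thus point against the flow of messages, in the direction of the walk that traces where a node's value came from.

### 2.2 Sparsified communication

At each step, every node independently selects a uniformly random fraction $q$ of the coordinates. We follow one coordinate. The indicators $\xi_j^t$ that node $j$ selects it at time $t$ are independent Bernoulli variables with mean $q$. We allow any $q\in(0,1]$.

## 3 The algorithms

### 3.1 Consensus component

Let $\mathcal S_i^t=\{i\}\cup\{j\in\mathcal N_i^t:\xi_j^t=1\}$. The renormalized in-neighbor matrix of [1] is
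$$[A^t]_{ij}=\frac{\mathbf 1\{j\in\mathcal S_i^t\}}{|\mathcal S_i^t|}.$$
The consensus iteration is $x^{t+1}=A^tx^t$. Each node averages its own entry, which it always retains, with those it receives.

### 3.2 Averaging component

The out-neighbor matrix $B^t$ of [1] is the transpose of the same construction on the reversed graph. A node divides its mass equally among itself and those out-neighbors that selected the coordinate. This requires knowing their selections, for example through shared random seeds. Push-sum [14] turns these weights into an averaging method.

**Algorithm 1 (sparsified push-sum).**

1. Start from $x^0$ and $w^0=\mathbf 1$.
2. At each step, set $x^{t+1}=B^tx^t$ and $w^{t+1}=B^tw^t$.
3. Node $i$ estimates $\bar x=\frac1n\sum_jx_j^0$ by $x_i^t/w_i^t$.

## 4 Convergence analysis

**Assumption 1.**

(a) In every $\mathcal G(t)$, each node has equal in-degree and out-degree.

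(b) The union of any $\mathcal B$ consecutive graphs is strongly connected.

Connectivity over aligned windows, as in [1], implies (b) with twice the window length.

Let $T(n,\mathcal B,q)$ be the least $t$ such that
$$\mathbb E\operatorname{erg}(A^{t-1}\cdots A^0)\le\tfrac12$$
for every sequence satisfying Assumption 1. By independence and submultiplicativity, this expectation is at most $2^{-\lfloor t/T\rfloor}$ for every $t$. Put
$$\kappa=q/2,\qquad R=n\mathcal B/q.$$

We first describe the mean matrix. All lemmas are proved in the supplementary material.

**Lemma 1.** *The matrix $P=\mathbb EA$ has entries $P_{ij}=\kappa a_i$ on arcs and $P_{ii}=p_i=1-\kappa d_ia_i$, where $a_i$ depends only on $d_i$ and $q$. Moreover,*
$$\frac1{1+\kappa d_i}\le a_i\le1,\qquad \frac1{1+qd_i}\le p_i\le\frac1{qd_i},\qquad 1-p_i\le3(1-a_i)+q.$$

**Theorem 1.** *For every $\delta\in(0,1]$ there are constants $C,n_0$ such that the following hold for all $n\ge n_0$ and $\mathcal B\ge1$.*

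*(a) If $q\le(6-\delta)/n$, then $T(n,\mathcal B,q)\le R^C$.*

*(b) If $q\ge(6+\delta)/n$, then*
$$T(n,\mathcal B,q)\ge\exp\big(n\ln(1+q\sqrt n)/C\big).$$
*This bound is witnessed by a periodic sequence of isomorphic strongly connected graphs that does not depend on $q$.*

**Corollary 1.1.** *In case (a), there is a constant $C'=C'(\delta)$ such that, for $\epsilon\in(0,1)$ and $t\ge R^{C'}\ln(2/\epsilon)$, Algorithm 1 satisfies*
$$\max_i|x_i^t/w_i^t-\bar x|\le\epsilon\|x^0-\bar x\mathbf 1\|_1$$
*with probability at least $1-\epsilon$. In case (b), there are a network and an input for which this guarantee, with $\epsilon=1/(4n)$, fails at all times below the bound in (b).*

*Proof.* Let $\Pi=B^{t-1}\cdots B^0$. Reversing edges and time preserves Assumption 1, so $\mathbb E\operatorname{erg}(\Pi^\top)\le2^{-\lfloor t/T\rfloor}$. The error at node $i$ is at most $\operatorname{erg}(\Pi^\top)\|x^0-\bar x\mathbf 1\|_1/w_i^t$.

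Put $t_1=n\mathcal B\lceil q^{-1}\ln(2n/\epsilon)\rceil$. Some node has weight at least $1$ at time $t-t_1$. Until its mass has reached all nodes, it reaches a new one in each window with conditional probability at least $q$. Positive entries of $B^t$ are at least $1/n$. Hence $\min_iw_i^t\ge n^{-t_1}$ with probability at least $1-\epsilon/2$. Markov's inequality now gives the first claim.

For the second claim, use the arcs constructed in Section 4.2 as the links. That section provides an input $x^0$, the difference of two unit vectors, with $\mathbb E\|x^t\|_1\ge\|\mathbb Ex^t\|_1>1$. We always have $\|x^t\|_1\le2$ and $\sum_iw_i^t=n$. The guarantee would therefore give $\mathbb E\|x^t\|_1\le2\epsilon n+2\epsilon\le1$, a contradiction. ∎

**Remark 1.** The theorem concerns the mixing blocks $A$ and $B$ of [1]. It does not analyze the surplus feedback or the gradient steps. The exponent in (a) is large and has not been optimized. Other weights, built from a common degree bound, are doubly stochastic on balanced graphs and are covered by [8].

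### 4.1 Proof of Theorem 1(a)

A row of $A^{t-1}\cdots A^0$ is the law of a walk that reads the graphs in reverse order. We index time along this walk and study nonnegative row vectors satisfying $\pi^{t+1}=\pi^tP^t$.

Fix $c\ge1$ and $\gamma\in(0,1]$, and suppose $qn\le c$. Then $\kappa d_i\le c/2$ and $p_i\ge1/(1+c)$. Constants denoted by $C$ depend only on $c$ and $\gamma$.

For a set $S$ and a node $i\notin S$, let $g_i$ count the arcs from $i$ into $S$, and let $f_i$ count the arcs from $S$ to $i$.

**Definition 1.** An integer $k\in[1,n-1]$ is *safe* if $\kappa(g_i-f_i)\le1-\gamma$ for every graph in the sequence, every $S$ of size $k$, and every $i\notin S$.

We have $g_i\le k$, and balance gives $g_i-f_i\le d_i-f_i\le n-k$. Thus
$$g_i-f_i\le\min(k,n-k).\tag{1}$$

We will show that mass spreads through any range of safe sizes with only polynomial loss. For this we use a hierarchy of potentials. Each may increase, but its gains are bounded by a fraction of the losses of the preceding one.

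**The potentials.** Set
$$\eta=\min\Big\{\frac\gamma4,\frac1{200},\frac1{2+2c}\Big\},\qquad\zeta=\frac1{50c},\qquad C_1=24\ln\frac2\gamma,$$
$$M=C_1+3+\frac{96e^2C_1c(1+c)}{\eta\zeta},\qquad K=1+Mc,\qquad\tau=\frac{6M\kappa}\zeta.$$
Then $\tau\ge\kappa(1+c)/\eta$ and $\tau n\le C$. We take $n$ large enough that $\tau\le1$.

Fix integers $0\le k_0<k_1\le n-1$ such that $k_1-k_0\le1/\tau$ and every $k\in(k_0,k_1]$ is safe. Call a nonnegative vector *admissible* if at most $k_1$ of its entries are below $1$.

Let $h\ge1$ be an integer, to be chosen later. For $1\le r\le h$, put
$$u_0=-(K+2)h,\qquad I_r=[u_0,\ u_0+1+(h-r)K].$$
For $u\in I_r$, define
$$z_{r,u}(x)=e^{u+r\tau(x-k_0)},\qquad V_{r,u}(k)=\int_{k_0}^{\max(k,k_0)}z_{r,u}(x)\,dx,$$
$$\psi_{r,u}(\pi)=\max_{0\le k\le k_1}\big[V_{r,u}(k)-\Sigma_k(\pi)\big].$$
Thus $\psi\ge0$ measures how far the small entries of $\pi$ fall short of a geometric profile. Its smallest maximizer is either $0$ or greater than $k_0$. The choice of $u_0$ ensures $z_{r,u}(k_1+1)\le1$.

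Consider a step $\pi'=\pi P$ between admissible vectors. Fix $(r,u)$, and let $k$ be the smallest maximizer for $\pi'$. If $k>0$, put
$$z=z_{r,u}(k),\qquad S=\{j:\pi'_j<z\},\qquad l=|\{j:\pi_j<z\}|,$$
and define
$$D=\sum_{i\notin S}\big[(z-\pi_i)_++\kappa g_i(\pi_i-z)_+\big],$$
$$\Lambda=\big[\psi(\pi)-V(l)+\Sigma_l(\pi)\big]+\big[V(l)-V(k)-z(l-k)\big],\tag{2}$$
$$\mathcal P=\big\{i\notin S:\ |\ln(\pi_i/z)|\le C_1\kappa d_i,\ \ d_i-f_i\ge\zeta d_i\big\}.$$
Both brackets in (2) are nonnegative, since $l\le k_1$ and $V$ is convex. The nodes in $\mathcal P$ have mass near $z$ and receive many arcs from outside $S$. If $k=0$, put $D=0$, $\mathcal P=\emptyset$ and $\Lambda=\psi(\pi)$.

**Lemma 2.** *For every step between admissible vectors,*
$$\psi(\pi')-\psi(\pi)\le24\sum_{i\in\mathcal P}z(\kappa d_i)^2-\eta D-\Lambda.$$

Define the potential, its gain and its loss by
$$\Psi_r=\int_{I_r}\psi\,e^{-u}du,\qquad \mathcal Q_r=24\int_{I_r}\sum_{i\in\mathcal P}z(\kappa d_i)^2e^{-u}du,\qquad \mathcal L_r=\int_{I_r}(\eta D+\Lambda)e^{-u}du.$$
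Lemma 2 gives
$$\Psi_r(\pi')-\Psi_r(\pi)\le\mathcal Q_r-\mathcal L_r.\tag{3}$$

**Lemma 3.** *For every step between admissible vectors, $\mathcal Q_1\le Cn$, and $\mathcal Q_r\le e^{-1}\mathcal L_{r-1}$ for $2\le r\le h$.*

**Lemma 4.** *Suppose $\pi^t,\dots,\pi^{t+\mathcal B}$ are admissible and more than $k_0$ entries of $\pi^t$ are below $e^{u_0}/n$. Then the sum of $\mathcal L_h$ over these $\mathcal B$ steps is at least $1/(6R^2)$.*

These bounds combine into the following statement, which places no restriction on $k_1-k_0$.

**Proposition 1.** *There are integers $\nu,n_0$, depending only on $c$ and $\gamma$, with the following property. Let $n\ge n_0$, let every $k\in(k_0,k_1]$ be safe, let $\ell\ge R$ be an integer, and let $\mu>0$. Suppose that at $\ell^\nu$ consecutive times, at most $k_1$ entries of $\pi^t$ are below $\mu$. Then among those times there are $\ell$ consecutive ones at which at most $k_0$ entries are below $\mu\ell^{-\nu}$.*

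*Proof.* First suppose $k_1-k_0\le1/\tau$, and scale so that $\mu=1$. Let $F_r$ be the sum of $\mathcal L_r$ over $t_*=2\ell\lceil e^{3h}\rceil$ consecutive steps between admissible vectors. Since $0\le\Psi_r\le Khne^h$, inequality (3) and Lemma 3 give
$$F_1\le Khne^h+Cnt_*,\qquad F_r\le Khne^h+e^{-1}F_{r-1}.$$
Hence $F_h\le Cne^{-h}t_*$. On some block of $2\ell$ steps, the sum of $\mathcal L_h$ is therefore at most $Cn\ell e^{-h}$.

Choose the least $h$ that makes this smaller than $1/(6R^2)$. Then $e^h\le C\ell^4$. Since $\mathcal B\le\ell$, Lemma 4 shows that at each of the first $\ell$ times of the block, at most $k_0$ entries are below $e^{u_0}/n$. Both $t_*+1$ and $ne^{-u_0}$ are bounded by a fixed power of $\ell$, as required.

In general, split $(k_0,k_1]$ into at most $\lceil2\tau n\rceil\le C$ ranges of length at most $\lfloor1/\tau\rfloor$. Apply the first case to these ranges from the top down, on nested time intervals. A bounded number of applications only enlarges $\nu$. ∎

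**Two distributions overlap.** Take $c=6$, $\gamma=\delta/12$ and $m=\lceil n/3\rceil$. For large $n$, the hypothesis of (a) gives $\kappa m\le1-\gamma$. By (1), every $k\le m$ and every $k\ge n-m$ is safe.

Let $\pi^t$ and $\tilde\pi^t$ be any two evolving probability vectors. We claim that
$$\min(\pi_v^t,\tilde\pi_v^t)\ge R^{-C}\quad\text{for some node $v$ and some }t\le R^C.\tag{4}$$
We apply Proposition 1 three times on nested intervals, the innermost of length $\lceil R\rceil$. All lengths and all reciprocals of thresholds are then $R^{O(1)}$.

Each probability vector has an entry of at least $1/n$. Apply the proposition to each vector in turn, with $(k_0,k_1)=(n-m,n-1)$. This gives an interval on which each has at least $m$ entries of size at least some $\mu_1$.

If these two sets of nodes ever intersect, (4) holds. Otherwise, $\pi^t+\tilde\pi^t$ has at most $n-2m\le m$ entries below $\mu_1$ throughout the interval. This count is the source of the constant $6$. Apply the proposition to the sum, with $(k_0,k_1)=(0,m)$. We obtain at least $n\mathcal B$ consecutive times at which every entry of the sum is at least $2\mu_2$, for some $\mu_2\le1/n$.

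Suppose that at none of these times does a node have mass at least $q\mu_2/8$ in both vectors. Let $H_t=\{i:\pi_i^t\ge\mu_2\}$, which is nonempty. All positive entries of $P^t$ are at least $q/8$. So if $j$ lies in $H_t$ or receives an arc from it, then $\pi_j^{t+1}\ge q\mu_2/8$. This forces $\tilde\pi_j^{t+1}<\mu_2$, and hence $j\in H_{t+1}$.

By connectivity, $H_t$ contains every node after $(n-1)\mathcal B$ steps. This is a contradiction at the largest entry of $\tilde\pi^t$, and (4) follows.

**From mean matrices to random matrices.** Given the selections $\xi$, run two walks with the matrices $A^t$, independently until they meet and together afterwards. Call a step *close* if the walks are at the same node, or at nodes $i,j$ with $\mathcal N_i\cap\mathcal N_j\ne\emptyset$.

At a step that is not close, the two rows depend on disjoint sets of selections. After averaging over $\xi$, the walks therefore move as independent $P^t$-walks until the first close step. By (4), a close step occurs within $R^C$ steps with probability at least $R^{-2C}$. At that step they meet with probability at least $q/n^2$.

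This holds from any positions and any starting time. The coupling inequality and a sum over pairs of rows give, after enlarging $C$,
$$\mathbb E\operatorname{erg}(A^{t-1}\cdots A^0)\le n^2(1-R^{-C})^{\lfloor t/R^C\rfloor}.$$
Part (a) follows. ∎

### 4.2 Proof of Theorem 1(b)

Let $b$ be the largest integer with $N:=b(b+1)/2\le n/(3+\delta/4)$, and put $\ell=\lfloor(n-3N)/2\rfloor-1$. Then $b=\Theta(\sqrt n)$ and $\ell=\Omega(\delta n)$. In particular, $\ell\ge b$ for large $n$.

Take three sets $O,U^+,U^-$ of $N$ nodes each, and two rings of $\ell+1$ nodes, one for each sign. The nodes of a ring occupy positions $0,\dots,\ell$. For each sign, include the following arcs:

- from position $x\ge1$ to each of the positions $x+1,\dots,x+b$ that exists;
- one from each node of $O$, arranged so that position $x$ receives $b+1-x$ of them, for $1\le x\le b$;
- one into each node of $U^\pm$, arranged so that position $\ell+1-x$ emits $b+1-x$ of them, for $1\le x\le b$;
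- from every node of $U^\pm$ to position $0$, and from position $0$ to every node of $O$.

If one node is left over, join it in both directions to a node of $O$. The graph is strongly connected and balanced, and positions $1,\dots,\ell$ all have degree $b$.

After each step of the walk, move every ring node from position $x$ to position $x-1$ modulo $\ell+1$. The consensus network is this periodic sequence read in reverse.

Let $p$ and $\beta$ be the holding probability and the arc probability of $P$ at a node of degree $b$. We seek $\theta>0$ such that
$$p+\beta\sum_{j=1}^be^{-\theta j}\le e^{-\theta}.\tag{5}$$

If $qb\ge4$, take $e^\theta=qb/2$. By Lemma 1, the left side of (5) is at most $1/(qb)+1/b\le e^{-\theta}$.

If $qb<4$, Lemma 1 gives $\beta\ge q/6$ and, for large $n$,
$$\frac1{\beta N}\le\frac1{\kappa N}+\frac bN\le\frac{3+\delta/4}{3+\delta/2}+o(1)\le1-\frac\delta{15}.$$
Take $\theta=(\beta N-1)/b$, which is at least $\delta qb/180$. Using $1-e^{-\theta j}\ge\theta j/(1+\theta b)$, the left side of (5) is at most
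$$1-\frac{\beta N\theta}{1+\theta b}=1-\theta\le e^{-\theta}.$$
In both cases, $\theta\ge\ln(1+q\sqrt n)/C$.

Start a $P^t$-walk in $U^+$, and stop it when it first begins a step at position $0$. Until then it stays in $U^+$ or the associated ring. Define $\varphi=e^{-\theta x}$ at position $x$, and $\varphi=0$ on $U^+$.

By (5), a step from a position $x\ge1$, followed by the rotation, does not increase $\varphi$ in expectation. A step from $U^+$ increases it by at most $e^{-\theta\ell}$, because position $0$ rotates to position $\ell$. The walk has therefore stopped by time $t$ with probability at most $te^{-\theta\ell}$. The same holds for a walk started in $U^-$.

For $t<e^{\theta\ell}/4$, the two corresponding rows of the mean product are thus at total variation distance greater than $1/2$. By convexity, $T\ge e^{\theta\ell}/4$, which proves (b). ∎

## 5 Results on other networks

### 5.1 Undirected networks

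**Theorem 2.** *For every $c\ge1$ there are constants $C,n_0$ such that, for $n\ge n_0$ and $q\le c/n$, the worst-case consensus time over undirected sequences satisfying Assumption 1 is at most $R^C$.*

*Proof.* Here $g_i=f_i$, so every size is safe with $\gamma=1$. Proposition 1 with $(k_0,k_1)=(0,n-1)$ gives a time $t\le R^C$ at which every entry of $\pi^t$ is at least $R^{-C}$. This implies (4), and the coupling argument applies unchanged. ∎

The transition at $6/n$ therefore requires one-way links.

### 5.2 Unbalanced networks

A standard example shows that balance cannot be dropped. Take two chains of $m=n/2$ nodes. In each chain, node $x$ has an arc to $x+1$ and, if $x>1$, an arc to $1$. Here $m+1$ denotes node $1$ of the other chain.

Whenever the $P$-walk moves, it chooses a uniformly random arc. Each excursion from node $1$ therefore crosses to the other chain with probability $2^{1-m}$. Consensus takes at least $2^{m-3}$ steps for every $q$.

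### 5.3 Networks with self-loops

Without sparsification, give every node $w$ self-loops, so that $P_{ij}=1/(w+d_i)$ on arcs. With $q=2/w$, all bounds in Lemma 1 hold except possibly the upper bound on $p_i$. That bound was used only when $qb\ge4$, which does not occur for $w=\Theta(n)$ and large $n$.

Consequently, for $w=\lfloor\alpha n\rfloor$, the worst-case time under Assumption 1 is $(n\mathcal B)^{O(1)}$ if $\alpha>1/3$, and $\exp(\Omega(\sqrt n))$ if $0<\alpha<1/3$.

## 6 Conclusion

On time-varying balanced directed networks, renormalized sparsification has a sharp threshold at $q=6/n$, for both consensus and exact averaging. It remains open to determine the behavior at $qn=6$, the best polynomial below the threshold, and the exact growth just above it. The threshold for undirected networks is also open.

# Supplementary Material

## A Analysis

We use the elementary inequality
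$$\frac{1-e^{-x}}x\le1-\frac{\min(1,x)}3\qquad(x>0).\tag{6}$$
It holds because the left side is convex and decreasing, tends to $1$ at $0$, and is below $2/3$ at $1$.

### Proof of Lemma 1

If $d_i=0$, take $a_i=p_i=1$. Otherwise, let $Z\sim\operatorname{Bin}(d_i-1,q)$ and $Z'\sim\operatorname{Bin}(d_i,q)$. Then
$$a_i=\mathbb E\frac2{2+Z},\qquad p_i=\mathbb E\frac1{1+Z'}=\frac{1-(1-q)^{d_i+1}}{q(d_i+1)}.$$
The upper bounds are immediate, and the lower bounds follow from Jensen's inequality. Finally,
$$1-p_i\le\Pr(Z'\ge1)\le\Pr(Z\ge1)+q\le3(1-a_i)+q.\qquad∎$$

### Proof of Lemma 2

The case $k=0$ is an identity. Assume $k>0$, and write $\sigma=r\tau$.

*Properties of the maximizer.* By (6) and convexity,
$$V(j)-V(k)-z(j-k)\ge\tau z/3\quad\text{for all integers }j\ge0,\ j\ne k.\tag{7}$$
By maximality, the $k$th smallest entry of $\pi'$ is at most $V(k)-V(k-1)$. The next entry is at least $V(k+1)-V(k)$. This follows from maximality if $k<k_1$, and from admissibility if $k=k_1$. Hence
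$$|S|=k,\qquad|\pi'_j-z|\ge\tau z/3\quad\text{for all }j.\tag{8}$$
For $J\subseteq S$, comparing $k$ with $k-|J|$ gives
$$\pi'(J)\le V(k)-V(k-|J|)\le z\,\frac{1-e^{-\sigma|J|}}\sigma.\tag{9}$$

Let $\Phi(\pi)=\sum_j(z-\pi_j)_+$. Then $\Phi(\pi')=zk-\Sigma_k(\pi')$ and $\Phi(\pi)=zl-\Sigma_l(\pi)$, so
$$\psi(\pi')-\psi(\pi)=\Phi(\pi')-\Phi(\pi)-\Lambda.$$
It remains to bound $\Phi(\pi')-\Phi(\pi)+\eta D$. By homogeneity we take $z=1$.

*Decomposition over nodes.* Put $s_i=(1-\pi_i)_+$ and $y_j=a_j\min(\pi_j,1)$. For $i\notin S$, let $J_i$ be the set of $j\in S$ with an arc to $i$, so that $|J_i|=f_i$. Counting the mass that crosses the boundary of $S$ gives
$$\Phi(\pi')-\Phi(\pi)=\sum_{i\notin S}\Big[\kappa\sum_{j\in J_i}a_j\pi_j-\kappa g_ia_i\pi_i-s_i\Big]-\sum_{j\in S}(\pi_j-1)_+.$$
Since $\kappa d_ja_j\le1$, replacing $a_j\pi_j$ by $y_j$ and dropping the last sum gives an upper bound. Balance gives $\sum_{i\notin S}(g_i-f_i)=0$. Therefore
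$$\Phi(\pi')-\Phi(\pi)+\eta D\le\sum_{i\notin S}X_i,\qquad X_i=\kappa g_iG_i-(1-\eta)s_i-Y_i,$$
where
$$G_i=1-a_i\pi_i+\eta(\pi_i-1)_+,\qquad Y_i=\kappa\sum_{j\in J_i}(1-y_j)\ge0.$$

Fix $i$ with $X_i>0$, and put $\rho=\kappa d_i>0$. It suffices to show that $X_i\le24\rho^2$ and $i\in\mathcal P$. By Lemma 1 and $\eta\le1/(2+2\rho)$,
$$0<G_i\le\frac{\rho+s_i-(\pi_i-1)_+/2}{1+\rho}.$$
Thus $\pi_i<1+2\rho$ and $G_i\le(\rho+s_i)/(1+\rho)\le1$.

*Case $\rho\le1/24$.* Here $X_i\le\rho^2-s_i/2-Y_i$. It follows that $X_i\le\rho^2$, $s_i<2\rho^2$ and $Y_i<\rho^2$. In particular, $|\ln\pi_i|\le2\rho$.

Suppose $f_i\ge d_i/2$. Then $\min(1,\sigma f_i)\ge24\rho$, because $\sigma\ge200\kappa$. By (6) and (9),
$$\sum_{j\in J_i}(1-\pi'_j)\ge8\rho f_i.$$
The last inequality of Lemma 1 gives
$$1-\pi'_j\le1-p_j\min(\pi_j,1)\le3(1-y_j)+q.$$
Since $q\le2\rho$, we obtain $Y_i\ge2\rho\kappa f_i\ge\rho^2$, a contradiction. Hence $f_i<d_i/2$, and $i\in\mathcal P$.

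*Case $\rho>1/24$.* Here $X_i\le\rho\le24\rho^2$. Since $y_j\le(1+c)\pi'_j$, inequality (9) gives
$$Y_i\ge\kappa f_i-\kappa(1+c)/\sigma\ge\kappa f_i-\eta.$$
So $X_i>0$ implies
$$\kappa(g_i-f_i)_++2\eta>s_i+\frac{\kappa f_i}{1+\rho}(1-s_i).\tag{10}$$
Because $k$ is safe, (10) yields $s_i<1-\gamma/2$. Hence $\pi_i>\gamma/2$ and $|\ln\pi_i|\le C_1\rho$.

If $f_i<d_i/2$, we are done. Otherwise the right side of (10) is at least $1/50$, and so
$$\kappa(d_i-f_i)\ge\kappa(g_i-f_i)_+>1/100\ge\zeta\rho.$$
Again $i\in\mathcal P$. ∎

### Proof of Lemma 3

For fixed $r$, the smallest maximizer is nondecreasing in $u$, because increasing $u$ does not decrease any increment of $V$. On the range where $k>0$, both the set $S$ and the quantity $\ln z-u$ are therefore nondecreasing in $u$.

*The gain due to one node.* Fix $i$ and put $\rho=\kappa d_i$. The values $u\in I_r$ for which $i\in\mathcal P$ lie in an interval of length $2C_1\rho$. If there are any, choose one with the largest maximizer. Denote its data by $u,k,z,S,V$, and put
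$$\omega=ze^{-u}=e^{r\tau(k-k_0)}.$$
Node $i$ contributes at most $48C_1\rho^3\omega$ to $\mathcal Q_r$. For $r=1$ we have $\omega\le e$, which proves $\mathcal Q_1\le Cn$.

*Comparison with the preceding potential.* Let $r\ge2$. For $v\in[0,M\rho]$, put
$$\hat u=u+\tau(k-k_0)+v\in I_{r-1},$$
and use hats for the data at $(r-1,\hat u)$. Then
$$z_{r-1,\hat u}(x)=z_{r,u}(x)\,e^{v-\tau(x-k)}.$$
The last factor is at least $1$ for $x\le k$. Consequently
$$\hat k\ge k,\qquad\hat z\ge ze^v,\qquad\hat ze^{-\hat u}\ge\omega/e.\tag{11}$$

Suppose $y=\hat k-k>0$. The two maximality conditions give
$$V(\hat k)-V(k)\le\Sigma_{\hat k}(\pi')-\Sigma_k(\pi')\le\hat V(\hat k)-\hat V(k).$$
Chebyshev's integral inequality for an increasing and a decreasing function, together with (6) and $\tau y\le1$, gives
$$\hat V(\hat k)-\hat V(k)\le\big(V(\hat k)-V(k)\big)\,e^v\,\frac{1-e^{-\tau y}}{\tau y}\le\big(V(\hat k)-V(k)\big)\,e^{v-\tau y/3}.$$
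Hence $\hat k-k\le3v/\tau\le\zeta d_i/2$.

Node $i$ receives at least $\zeta d_i$ arcs from outside $S$. The sets $\hat S$ are nested and contain $S$. So at least $\zeta d_i/2$ arcs $(j,i)$ satisfy $j\notin\hat S$ for every $v\in[0,M\rho]$.

*The loss along these arcs.* At every parameter value with a positive maximizer,
$$c\hat D\ge\kappa\sum_{\text{arcs }(j,j'):\ j\notin\hat S}\min\big\{(\hat z-\pi_{j'})_+,\ |\hat z-\pi_j|\big\}.\tag{12}$$
To see this, use the first term of the minimum when $j'\notin\hat S$ and the second when $j'\in\hat S$. For each node $j\notin\hat S$, the term $(\hat z-\pi_j)_+$ then has total coefficient at most $2\kappa d_j\le c$. The term $(\pi_j-\hat z)_+$ has coefficient $\kappa\hat g_j$.

Now consider one of the arcs $(j,i)$ found above. By (11), $\ln(\hat z/\pi_i)\ge\rho$ whenever $v\ge(C_1+1)\rho$. Also, $|\ln(\hat z/\pi_j)|\ge\rho$ outside a set of $v$ of measure at most $2\rho$. On a set of measure at least $(M-C_1-3)\rho$, the minimum in (12) is therefore at least
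$$\hat z(1-e^{-\rho})\ge\hat z\rho/(1+c).$$
By (11) and (12), the arcs into $i$ contribute to $\mathcal L_{r-1}$ at least
$$\frac{\eta\kappa}c\cdot\frac{\zeta d_i}2\cdot(M-C_1-3)\rho\cdot\frac\rho{1+c}\cdot\frac\omega e=e\cdot48C_1\rho^3\omega.$$
Different nodes $i$ use different arcs, so summing over $i$ completes the proof. ∎

### Proof of Lemma 4

Take $r=h$, so that $I_h$ has length $1$, and put $\varepsilon=1/(3R^2)$. Call $u\in I_h$ *generic* if, at each of the times $t,\dots,t+\mathcal B-1$, the values of $V-\Sigma$ at any two indices $j<k\le k_1$ with $k>k_0$ differ by at least $\varepsilon e^u$.

For such a pair, $V(k)-V(j)=\lambda e^u$, where $\lambda\ge1$ does not depend on $u$. Each pair and time therefore excludes an interval of length at most
$$\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon.$$
There are at most $\mathcal Bn^2/2$ combinations of a pair and a time, so the generic values have measure at least $1/2$.

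Fix a generic $u$. It suffices to find a step with $\eta D+\Lambda\ge\varepsilon e^u$. We use the bounds $z\ge e^u$ and $\eta\kappa\tau/3\ge q^2/6\ge\varepsilon$. By hypothesis,
$$\Sigma_{k_0+1}(\pi^t)<e^{u_0}\le V(k_0+1),$$
so the smallest maximizer at time $t$ is some $k^\circ>k_0$.

Suppose the smallest maximizer changes during the window. Consider the first step at which it does, and let $k$ be its new value.

- If $k=0$, then $\Lambda=\psi(\pi)\ge\varepsilon e^u$ by genericity.
- If $k>0$ and $l\ne k^\circ$, the first bracket in (2) is at least $\varepsilon e^u$ by genericity.
- If $k>0$ and $l=k^\circ$, the second bracket is at least $\tau z/3$ by (7).

Now suppose the smallest maximizer never changes. Then $z$ and $|S|$ are constant, and (8) holds at all times $t,\dots,t+\mathcal B$. If some node leaves $S$, then $D\ge\tau z/3$ at that step. Otherwise $S$ is a fixed, nonempty, proper subset of the nodes. By Assumption 1(b), an arc enters it at some step, and at that step $D\ge\kappa\tau z/3$.

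In every case, some step has $\eta D+\Lambda\ge\varepsilon e^u$. Integrating over generic $u$ gives a total loss of at least $\varepsilon/2=1/(6R^2)$. ∎
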